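\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\pr{\mathsf{P}}
\def\ep{\mathsf{E}}
\def\Var{\mathsf{Var}}
\def\Cov{\mathsf{Cov}}
\def\FDP{\mathrm{FDP}}
\def\FDR{\mathrm{FDR}}
\def\TPP{\mathrm{TPP}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\Large\bf The Limit of Power Enhancement\\ in Hypothesis Testing for Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auxiliary statistics can make the link-wise comparison of two populations of networks more powerful, by pointing to the links at which the two means may differ. In this article, we determine how far such an enhancement can go. We give the test a list of $k$ links that contains every differential link, and we require false discovery rate control at level $\alpha$ whether or not the list is informative. Suppose that the two sample sizes are of the same order $n$ and the links are weakly correlated. Suppose also that the tails are sub-Gaussian with $\log k=o(n)$, or that $k$ is at most polynomial in $n$ and enough moments are bounded. If all but $o(k)$ of the listed differences are at least $c/\sqrt{\log k}$ standard errors, we show that the minimax power, as $n,k\to\infty$, is exactly $\min\{1,\alpha\cosh^2(c/2)\}$. We also find the minimax power for every nonzero limiting distribution of the effect sizes on this scale, and attain it without knowing that distribution. For binary networks with bounded correlation eigenvalues and listed probabilities away from zero and one, the same formulas hold however fast $k$ grows, on an explicit scale that saturates at order $1/n$. The impossibility result needs only independent Bernoulli links.
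\end{abstract}

\section{Introduction}

In brain connectivity analysis and in genomics, each subject contributes a network, and one looks for the links at which two populations differ. There are many links and few subjects, so power is the main concern. \citet{XiaLi} studied this problem under moment and correlation conditions. They observed that the sum of the two sample means can reveal where the differences lie, and they used it to weight the $p$-values in the procedure of \citet[BH]{BH}. Their power theorem states that the weighted test is asymptotically at least as powerful as the unweighted one. It leaves open how weak a difference can be discovered when the sums are as informative as one could hope, and whether weighting makes the best use of them.

There is a sizable literature on power enhancement. \citet{Liu}, \citet{CaiSunWang} and \citet{GAP} used auxiliary statistics in two-sample problems; the last of these introduced the grouping-adjusting-pooling (GAP) method that \citet{XiaLi} adapted. As for optimality, \citet{ACR} analyzed the sharp boundary $\{2\log(q/k)\}^{1/2}$ for finding $k$ signals among $q$ normal means without auxiliary information. \citet{NieWu} found the optimal error tradeoff in a known two-group model, and showed that controlling false discoveries in expectation and in probability lead to different answers. \citet{RV} derived lower bounds for an unknown null distribution from indistinguishable mixtures.

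The work closest to ours concerns the number of true nulls. For $k$ independent normal means, \citet{Jin} estimated this number through the empirical characteristic function, and \citet{CaiJin} obtained lower bounds by matching characteristic functions at low frequencies. \citet{CV} found the separation rates for testing this number, up to unspecified constants. When a fixed fraction of the means is in question, their rate is $(\log k)^{-1/2}$ per mean. For $k$ independent binomial counts with $n$ trials each, \citet{TKV} and \citet{VKVK} obtained the rates $1/n$ and $(n\log k)^{-1/2}$ for learning the distribution of the success probabilities, again up to constants, and \citet{VKK} treated paired counts. The orders of magnitude in this article are therefore anticipated by earlier work. That work does not give the exact scale, nor the power attainable on it, and it assumes a known parametric family and independent coordinates.

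Specifically, suppose we observe two independent random samples of networks on $p$ nodes, of sizes $n_1$ and $n_2$. Index the $q=p(p-1)/2$ links by $i$. Let $S_{d,l,i}$ be link $i$ of subject $l$ in group $d$, with mean $s_{d,i}$ and variance $\sigma_{d,i}^2$. We test
\[
H_{0,i}: s_{1,i}=s_{2,i}\quad\text{versus}\quad H_{1,i}: s_{1,i}\ne s_{2,i},\qquad 1\le i\le q.
\]
Let $\cH_1$ be the set of true alternatives, and define the standardized difference
\[
\mu_i=(s_{1,i}-s_{2,i})/v_i^{1/2},\qquad v_i=\sigma_{1,i}^2/n_1+\sigma_{2,i}^2/n_2 .
\]
The auxiliary statistics of \citet{XiaLi} aim to identify a small set, the union support, that contains $\cH_1$. We hand the test such a set for free, as a list $\cL$ of $k$ links. Power is measured when $\cH_1\subseteq\cL$ and $\cH_1$ is a nonvanishing fraction of $\cL$. False discoveries must be controlled whatever the list contains.

We make three contributions. First, we find the exact minimax power. Under the conditions of Section \ref{cond.sec}, if $|\mu_i|\ge c/\sqrt{\log k}$ for all but $o(k)$ listed links, it equals
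\[
\min\{1,\ \alpha\cosh^2(c/2)\}.
\]
The boundary for full power is thus $2\arcosh(\alpha^{-1/2})/\sqrt{\log k}$. Compared with the boundary without auxiliary information, the logarithm has moved from the numerator to the denominator. No further statistic computed from the two samples can lower it. The formula is a special case of one that covers every nonzero limiting distribution of the rescaled effects. Second, we attain the limit without knowing the distributions of the links, and without any assumption on their dependence beyond correlations. The sub-Gaussian case allows $\log k=o(n)$, whereas \citet{XiaLi} assume $\log p=o(n^{1/5})$. Finally, for binary networks with bounded correlation eigenvalues, we remove the restriction on $k$ altogether. We obtain the exact scale, with its constant, throughout the passage from $(n\log k)^{-1/2}$ to $1/n$.

We use the following notation. For a rejection set $\cR$, the false discovery proportion is $\FDP=|\cR\setminus\cH_1|/(|\cR|\vee1)$ and the true positive proportion is $\TPP=|\cR\cap\cH_1|/|\cH_1|$. Their expectations are the $\FDR$ and the power $\Psi$. The level $\alpha\in(0,1)$ is fixed. Put $n=n_1n_2/(n_1+n_2)$. All limits are along a sequence on which $n,k\to\infty$ and $n_1\asymp n_2$. We write $\iota=\sqrt{-1}$, $\delta_x$ for the point mass at $x$, and $\widehat f(x)=\int e^{\iota xt}f(t)\,dt$, with the same notation for measures.

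Section \ref{setup.sec} gives the conditions and some examples. Section \ref{limit.sec} states the limit of power, and Section \ref{enh.sec} develops the procedure that attains it. Section \ref{num.sec} evaluates the formulas. The Supplementary Material in Section \ref{supp.sec} contains the lemmas and all proofs.

\section{Conditions and Examples}\label{setup.sec}

We define two classes of network models, each with its own scale for the effects. We then introduce the functional that determines the power.

\subsection{Moment and correlation conditions}\label{cond.sec}

Our conditions concern only the links in $\cL$. Let $R_d=(r_{d,i,j})$ be their correlation matrix in group $d$. Put $r_{i,j}=\max_d|r_{d,i,j}|$ and $\xi_{d,l,i}=(S_{d,l,i}-s_{d,i})/\sigma_{d,i}$. All constants below are fixed and positive.
\begin{itemize}
\item[(A)] $\lambda_{\max}(R_d)\le\Lambda$ for $d=1,2$, where $\Lambda\ge1$.
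\item[(B)] $r_{i,j}\le r<1$ for $i\ne j$, and for each $i$, at most $k^{1-r}$ links $j\ne i$ have $r_{i,j}>(\log k)^{-2}$.
\item[(C1)] $\log k=o(n)$, and $\ep\exp(\eta\,\xi_{d,l,i}^2)\le K$.
\item[(C2)] $k=O(n^{2\gamma_0})$, and $\ep|\xi_{d,l,i}|^{4\gamma_0+2+\epsilon_0}\le K$.
\end{itemize}
Conditions (C1) and (C2) follow from the conditions with the same names in \citet{XiaLi}. Their (A1) implies (A). Their (A2) and (B2), which allow $o(q^\nu)$ correlated neighbors, imply (B) when $q^\nu\le k^{1-r}$.

Fix one of (A), (B) and one of (C1), (C2). Let $\cM$ be the class of all models with positive variances on $\cL$ that satisfy both. We take $K$ large enough that $\cM$ includes independent Bernoulli links with probabilities in $[0.4,0.6]$. In $\cM$, the \emph{rescaled effect} of link $i$ is $u_i=|\mu_i|\sqrt{\log k}$.

\subsection{Binary network data}

Let $\cB$ be the class of all models with binary links that satisfy (A). The probabilities may lie anywhere in $[0,1]$; a constant link is given the corresponding row of the identity matrix in $R_d$. No relation between $k$ and $n$ is imposed.

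Write $s_{d,i}=\sin^2(\phi_{d,i}/2)$ with $\phi_{d,i}\in[0,\pi]$, and let $h_i=\phi_{1,i}-\phi_{2,i}$ be the usual arcsine effect size. For $0\le x\le1$, let
\[
I(x)=\sup_{y\ge0}(xy-\log\cosh y)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).
\]
Define the real number
\begin{equation}\label{J}
J=\max\Big\{j\in[0,n_1\wedge n_2]:\ n_1I(j/n_1)+n_2I(j/n_2)\le\tfrac12\log k\Big\}.
\end{equation}
In $\cB$, the rescaled effect is $u_i=J|h_i|$.

Since $x^2/2\le I(x)\le x^2$, we have $J\asymp\min\{n,(n\log k)^{1/2}\}$, so $J^2/n\to\infty$. If $\log k=o(n)$, then $J\sim(n\log k)^{1/2}$. In that case the two definitions of $u_i$ are asymptotically equivalent for small differences between probabilities bounded away from zero and one. At the other extreme, if $n_1=n_2=m$, then $J=m$ exactly when $k\ge16^m$.

\subsection{Effect profiles}

\begin{definition}\label{profile}
A sequence of models in $\cM$ or $\cB$ is \emph{listed} if $\cH_1\subseteq\cL$. In $\cB$ we also require that, for some $u_0>0$, all but $o(k)$ links of $\cL$ have both probabilities in $[u_0,1-u_0]$. A listed sequence has \emph{profile} $H$ if $k^{-1}\sum_{i\in\cL}\delta_{u_i}$ converges weakly to the law $H$ on $[0,\infty]$.
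\end{definition}

The power will depend on $H$ only through
\begin{equation}\label{rho}
\rho(H)=\inf\Big\{\int|\widehat w(u)|^2H(du):\ w\in C^1[0,1]\text{ real},\ \int_0^1w(t)\,dt=1\Big\},
\end{equation}
where $w$ vanishes outside $[0,1]$ and $\widehat w(\infty)=0$. This is a classical quantity: it is the least variance of an unbiased linear estimator of the mean of a stationary process on $[0,1]$ whose spectral measure is the symmetrization of $H$ \citep{Grenander}. The next proposition collects the facts we need. Part (i) rests on the extension theorem of \citet{Krein}, and the extremal function in part (ii) is the continuous form of the Chebyshev window of \citet{Dolph}.

\begin{proposition}\label{rho.prop}
\begin{itemize}
\item[(i)] Let $H$ be a law on $[0,\infty)$, and let $G$ be its symmetrization. Then $\rho(H)$ is the maximum of $G'(\{0\})$ over all laws $G'$ on $\mathbb R$ with $\widehat{G'}=\widehat G$ on $[-1,1]$.
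\item[(ii)] Let $c>0$ and $0\le\pi_0<1$. Every law $H$ on $[0,\infty]$ with $H([0,c))\le\pi_0$ satisfies
\[
\rho(H)\le\rho_{c,\pi_0}:=\pi_0+(1-\pi_0)\sech^2(c/2).
\]
Equality holds for $H=\pi_0\delta_0+(1-\pi_0)H_c$, where $H_c$ is a certain law on $[c,\infty)$.
\item[(iii)] If $H$ is half-Cauchy with scale $\gamma$, then $\rho(H)=2/(2+\gamma)$. If $H$ has bounded support, then $\rho(H)=H(\{0\})$.
\end{itemize}
\end{proposition}

\section{Limit of Power on Network Data}\label{limit.sec}

We first bound the power of every valid procedure, and then state the minimax power. A procedure may be randomized, and may depend on the data, on $\cL$ and on $H$ in any way. We call it \emph{FDR-valid} on a class $\cC$ if $\limsup\sup_{\cC}\FDR\le\alpha$. We call it \emph{FDP-valid} if $\sup_{\cC}\pr(\FDP>\alpha+t)\to0$ for every $t>0$.

\subsection{A bound for all procedures}

\begin{theorem}\label{lower}
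Let $\cC$ be $\cM$ or $\cB$, and let $H\ne\delta_0$ be a law on $[0,\infty)$. For every FDR-valid procedure, there is a sequence of models in $\cC$ with independent Bernoulli links and profile $H$ along which
\[
\limsup\Psi\le\frac{\alpha}{\rho(H)\vee\alpha}.
\]
If the procedure is FDP-valid and $\rho(H)>\alpha$, the sequence can be chosen so that $\Psi\to0$.
\end{theorem}

The proof uses validity only on models with independent Bernoulli links. The common probabilities of the links outside $\cL$ can be prescribed and revealed to the procedure. When $\log k=o(n)$, all probabilities in $\cL$ can be taken in $[0.4,0.6]$.

\subsection{Minimax power}

The minimax power over a family of sequences is $\sup\inf\liminf\Psi$. The supremum is over valid procedures, and the infimum is over the family.

\begin{theorem}\label{minimax}
Let $\cC$ be $\cM$ or $\cB$. Consider either of the following families of sequences in $\cC$:
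\begin{itemize}
\item[(a)] those with a given profile $H\ne\delta_0$ on $[0,\infty)$, in which case put $\rho=\rho(H)$;
\item[(b)] the listed sequences with $\limsup k^{-1}|\{i\in\cL:u_i<c\}|\le\pi_0$, for given $c>0$ and $0\le\pi_0<1$, in which case put $\rho=\rho_{c,\pi_0}$.
\end{itemize}
The minimax power of FDR-valid procedures is $\alpha/(\rho\vee\alpha)$. The minimax power of FDP-valid procedures is $1$ if $\rho<\alpha$, and $0$ if $\rho>\alpha$. These values are attained by procedures that do not depend on $H$, $c$ or $\pi_0$.
\end{theorem}

Case (b) with $\pi_0=0$ gives $\min\{1,\alpha\cosh^2(c/2)\}$. Under FDP control, the minimax power jumps from zero to one at
\[
c_\alpha=2\arcosh(\alpha^{-1/2}).
\]
For binary networks the boundary is $|h_i|=c_\alpha/J$. It decreases as the list grows, until it reaches the floor $c_\alpha/(n_1\wedge n_2)$. Case (a) shows that the shape of the effects matters. Half-Cauchy effects give power $\min\{1,\alpha(1+\gamma/2)\}$, while any bounded profile with $H(\{0\})<\alpha$ gives full power.

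The list need not be supplied. In the motivating example of \citet[Section 4.1]{XiaLi}, the unchanged links have probability $0.1$ or $0.9$ and the others lie in between. In the following version of that example, the sums recover the list at no cost.

\begin{corollary}\label{toy}
Suppose $\log q=o(n)$ and $k\ge\log q$. Restrict the families of Theorem \ref{minimax}, for $\cC=\cB$, to independent links with probabilities in $[0.3,0.7]$ on $\cL$ and with $s_{1,i}=s_{2,i}\in\{0.1,0.9\}$ off $\cL$. Consider procedures that are told neither $\cL$ nor $k$ and are valid over all binary networks with independent links. Their minimax powers are those of Theorem \ref{minimax}.
\end{corollary}

\section{Power Enhancement}\label{enh.sec}

We now construct the procedures of Theorem \ref{minimax}. We explain the idea, define the statistics and the test, state their properties, and compare the test with GAP.

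\subsection{Intuition}

When $u_i$ is bounded, $\mu_i$ tends to zero, so the data on link $i$ say almost nothing about $H_{0,i}$. A useful procedure must instead certify that the list contains few true nulls, and then reject the list as a whole. It turns out that the $k$ links together reveal the cosine transform of $H$ on $[-1,1]$, and that two profiles with the same transform there can be made indistinguishable. By Proposition \ref{rho.prop}(i), the largest null fraction compatible with the data is then $\rho(H)$. Formula \eqref{rho} suggests how to certify this bound: $|\widehat w(u)|^2$ is nonnegative, equals one at $u=0$, and involves only frequencies in $[-1,1]$.

\subsection{Statistics}\label{stat.sec}

For each class we construct a symmetric kernel $\tilde D$ on $[0,1)^2$, which depends on a tuning parameter $\epsilon$.

For $\cB$, let $X_{d,i}=\sum_lS_{d,l,i}$. For integers $0\le j,x\le m$, define
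\[
g_{m,j}(x)=(-1)^x\binom mx^{-1}\,[z^{2x}]\,(1+z)^{m+j}(1-z)^{m-j},
\]
where $[z^{2x}]$ extracts the coefficient of $z^{2x}$. Lemma \ref{cheb} shows that $g_{n_d,j}(X_{d,i})$ is unbiased for $\cos(j\phi_{d,i})$. For $k\ge55$, put $\epsilon=(\log k)^{-1/2}<1/2$ and $N=\lfloor(1-2\epsilon)J\rfloor+1$, and set
\begin{equation}\label{DB}
\tilde b_j=\frac2k\sum_{i\in\cL}g_{n_1,j}(X_{1,i})\,g_{n_2,j}(X_{2,i}),\qquad
\tilde D(t,t')=\tilde b_{|\lfloor Nt\rfloor-\lfloor Nt'\rfloor|}.
\end{equation}

For $\cM$, set aside $\lfloor\epsilon n_d\rfloor$ subjects of group $d$ as a pilot sample, and let $m_d$ subjects remain. Let $\tilde s_{d,i}$ and $\tilde\sigma^2_{d,i}$ be the pilot means and variances. Put $\tilde v_i=\tilde\sigma_{1,i}^2/n_1+\tilde\sigma_{2,i}^2/n_2$ and $Z_{d,l,i}=(-1)^{d-1}(S_{d,l,i}-\tilde s_{d,i})/\tilde v_i^{1/2}$. If some $\tilde v_i$ is zero, reject nothing. Otherwise, with $l$ running over the remaining subjects and $\tau=(1-\epsilon)\sqrt{\log k}$, set
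\begin{equation}\label{DM}
\begin{split}
Y_i(\omega)&=\exp\Big\{\frac{\iota\omega(\tilde s_{1,i}-\tilde s_{2,i})}{\tilde v_i^{1/2}}\Big\}\prod_{d=1}^2\prod_l\Big(1+\frac{\iota\omega Z_{d,l,i}}{m_d}\Big),\\
\tilde D(t,t')&=\frac1k\sum_{i\in\cL}\mathrm{Re}\,Y_i\{\tau(t-t')\}.
\end{split}
\end{equation}
This product is a device of \citet{McLeish}. It replaces the empirical characteristic function of \citet{Jin}. Given the pilot sample, its means and covariances depend only on the first two moments of the links, so no normal approximation is needed.

\subsection{Power enhanced simultaneous test}

For a kernel $D$, write $D[w]=\iint D(t,t')w(t)w(t')\,dt\,dt'$.

\medskip\noindent\textbf{Algorithm 1.} Simultaneous inference by certifying a list.
\begin{itemize}
\item[] Step 1: Compute $\tilde D$ from \eqref{DB} or \eqref{DM}.
\item[] Step 2: Compute $\tilde\rho=\inf\{\tilde D[w]+\epsilon\|w\|_2^2:\ w\in L^2[0,1]\text{ real},\ \int w=1\}$.
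\item[] Step 3, FDP version: Reject all of $\cL$ if $\tilde\rho\le\alpha$, and nothing otherwise.
\item[] Step 3, FDR version: Reject all of $\cL$ with probability $\alpha/(\tilde\rho\vee\alpha)$, and nothing otherwise.
\end{itemize}

For \eqref{DB}, let $M$ be the $N\times N$ Toeplitz matrix $(\tilde b_{|a-a'|})$ plus $\epsilon N$ times the identity. When $M$ is positive definite, $\tilde\rho=(\mathbf 1^{\mathsf T}M^{-1}\mathbf 1)^{-1}$. This is a regularized form of the spectral estimator of \citet{Capon} at frequency zero.

\subsection{FDR control and power}

\begin{theorem}\label{upperB}
Use the kernel \eqref{DB}, and put $\Delta_k=4\Lambda(\log k)^2e^{-\sqrt{\log k}}$. For all $n_1,n_2\ge1$, all $k\ge55$ and every model in $\cB$, the FDR version of Algorithm 1 has $\FDR\le\alpha+\Delta_k$, and the FDP version has $\pr(\FDP>\alpha)\le\Delta_k$. Along every sequence in $\cB$ with a profile $H$ on $[0,\infty]$, we have $\tilde\rho\le\rho(H)+o_{\pr}(1)$.
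\end{theorem}

\begin{theorem}\label{upperM}
Use the kernel \eqref{DM}, and let $\epsilon\to0$ sufficiently slowly, at a rate depending only on $(n_1,n_2,k)$ and the constants of $\cM$. Then the two versions of Algorithm 1 are respectively FDR-valid and FDP-valid on $\cM$. Along every sequence in $\cM$ with a profile $H$ on $[0,\infty]$, we have $\tilde\rho\le\rho(H)+o_{\pr}(1)$.
\end{theorem}

\subsection{Comparison to GAP}

The enhanced test of \citet{XiaLi} applies the BH procedure to $P_i/w_i$. Here $P_i$ is the normal $p$-value of the studentized difference, and the weights $w_i$ sum to $q$. The next result bounds every such test, however the groups and weights are chosen.

\begin{proposition}\label{weights}
Consider a sequence in $\cB$ with independent links and a profile $H\ne\delta_0$ on $[0,\infty)$. For any data-dependent nonnegative weights that sum to $q$, the weighted BH procedure at level $\alpha$ satisfies $\TPP\,(1-\FDP)\le2\alpha+o_{\pr}(1)$.
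\end{proposition}

An FDP-valid test of this form therefore has limiting power at most $2\alpha/(1-\alpha)$ on these sequences. Algorithm 1 has limiting power one on them whenever $\rho(H)<\alpha$. On the other hand, Algorithm 1 is not designed to find a few strong signals. For that purpose it can be combined with the BH procedure by splitting $\alpha$, since the FDP of a union is at most the sum of the two FDPs.

\section{Numerical Illustration}\label{num.sec}

We evaluate the formulas at $\alpha=0.05$; we report no simulations. In case (b) of Theorem \ref{minimax} with $\pi_0=0$, the minimax power under FDR control is as follows.
\begin{center}
\begin{tabular}{lccccc}\hline
$c$ & 1 & 2 & 3 & 4 & $c_\alpha\approx4.36$\\
Power & 0.064 & 0.119 & 0.277 & 0.708 & 1\\ \hline
\end{tabular}
\end{center}
When $k=q^a$ with $0<a<1$, the square of the boundary $c_\alpha/\sqrt{\log k}$ is smaller than $2\log(q/k)$ by a factor of order $(\log q)^2$. This gain appears slowly. For a network with 68 nodes and $k=0.1q$, the two boundaries are $1.87$ and $2.15$, and $\Delta_k$ is too large to be of use. Our results describe an asymptotic limit, and we do not claim a practical gain at that size. They also concern the point nulls $H_{0,i}$ only. A rejection carries no statement about the sign of the difference.

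\section{Supplementary Material}\label{supp.sec}

\subsection{Proof of Proposition \ref{rho.prop}}

(i) If $\widehat{G'}=\widehat G$ on $[-1,1]$, then every $w$ in \eqref{rho} satisfies
\[
\int|\widehat w|^2dH=\iint\widehat G(t-t')w(t)w(t')\,dt\,dt'=\int|\widehat w|^2dG'\ge G'(\{0\}).
\]
Conversely, put $f=\widehat G-\rho(H)$. By \eqref{rho} and homogeneity, $\iint f(t-t')w(t)w(t')\,dt\,dt'\ge0$ for every real $w\in C^1[0,1]$. Since $f$ is real, even and continuous, the kernel $f(t-t')$ is positive semidefinite on $[0,1]$. The theorem of \citet{Krein} states that a continuous function with this property agrees on $[-1,1]$ with the Fourier transform of a finite positive measure $\nu$. Take $G'=\rho(H)\delta_0+\nu$, which has total mass $\widehat G(0)=1$.

(ii) Fix $0<a<1/2$, and let $F(u)=\cos\{a(u^2-c^2)^{1/2}\}/\cosh(ac)$. This is an even entire function of exponential type $a$, with $F(0)=1$. On the real line it is real, $|F|\le1$, and $|F(u)|\le\sech(ac)$ for $|u|\ge c$. Let $b$ be a smooth even probability density supported in $[a-1/2,1/2-a]$. By the Paley--Wiener theorem, $F\,\widehat b$ is the Fourier transform of a smooth real function supported in $[-1/2,1/2]$. Its translate to $[0,1]$ is admissible in \eqref{rho}. Hence $\rho(H)\le\pi_0+(1-\pi_0)\sech^2(ac)$, and we let $a\uparrow1/2$.

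For equality, put $x_j=(c^2+\pi^2j^2)^{1/2}$ and $\zeta=(z^2-c^2)^{1/2}$. Note that $\zeta\sin\zeta$ is entire in $z$. For $|t|\le1$, integrate $e^{\iota tz}/(z\zeta\sin\zeta)$ over the circle $|z|=\pi(m+1/2)$, with $m$ a large integer. On it we may take $\zeta=z+O(1/m)$, so $|\sin\zeta|$ is at least a constant times $e^{|\mathrm{Im}\,z|}$. The integral is therefore $O(1/m)$. The residue is $-1/(c\sinh c)$ at $0$, it is $e^{\pm\iota tc}/(2c^2)$ at $\pm c$, and it is $(-1)^je^{\pm\iota tx_j}/x_j^2$ at $\pm x_j$ for $j\ge1$. Thus, with sums over $j\in\mathbb Z$,
\[
\sum_{j\text{ even}}\frac{\cos(tx_j)}{x_j^2}=\frac1{c\sinh c}+\sum_{j\text{ odd}}\frac{\cos(tx_j)}{x_j^2},\qquad|t|\le1 .
\]
Since $\sum_{j\text{ even}}x_j^{-2}=\coth(c/2)/(2c)$, the measure
\[
H_c=2c\tanh(c/2)\sum_{j\text{ even}}x_j^{-2}\delta_{x_j}
\]
is a law on $[c,\infty)$. By the identity, its symmetrization has the same transform on $[-1,1]$ as a law with mass $2\tanh(c/2)/\sinh c=\sech^2(c/2)$ at zero. Mix both laws with $\pi_0\delta_0$ and apply (i).

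(iii) In the half-Cauchy case, $\widehat G(t)=e^{-\gamma|t|}$. The probability measure $\nu=(\delta_0+\delta_1+\gamma\,dt)/(2+\gamma)$ on $[0,1]$ satisfies $\int e^{-\gamma|t-t'|}\nu(dt')=2/(2+\gamma)$ for all $t\in[0,1]$. So the quadratic form at an admissible $w$ is $2/(2+\gamma)$ plus the form at $w\,dt-\nu$. The latter is nonnegative, and it tends to zero along smooth densities that converge weakly to $\nu$. If $H$ has bounded support, every $G'$ in (i) has the same moments as $G$, and so equals $G$. \qed

\subsection{Proof of Theorem \ref{lower}}

The main step is to construct two indistinguishable priors at the exact scale $J$. Matching low frequencies is the strategy of \citet{CaiJin}. The exact scale comes from the identity \eqref{shift} below: at a complex angle, the modulus of a binomial probability is a multiple of another binomial probability.

\begin{lemma}\label{priors}
Let $G,G'$ be laws on $\mathbb R$ with $\widehat G=\widehat{G'}$ on $[-1,1]$. There exist $\Omega\sim J$, numbers $a_1,a_2\ge0$ with $a_1+a_2=1$, and priors $\Pi,\Pi'$ on $[0,1]^2$, all depending on $(n_1,n_2,k)$, with the following properties. Put
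\[
\phi_1(\theta)=\tfrac\pi2+a_1\theta,\qquad\phi_2(\theta)=\tfrac\pi2-a_2\theta,\qquad s(\theta)=\big(\sin^2\{\phi_d(\theta)/2\}\big)_{d=1,2}.
\]
Let $Q,Q'$ be the mixtures of $\mathrm{Bin}(n_1,s_1)\otimes\mathrm{Bin}(n_2,s_2)$ under $\Pi,\Pi'$.
\begin{itemize}
\item[(i)] $\|Q^{\otimes k}-Q'^{\otimes k}\|_{\rm TV}\to0$.
\item[(ii)] $\Pi$ is within $o(1)$ in total variation of the law of $s(U/\Omega)$, $U\sim G$. The same holds for $\Pi'$ and $G'$.
\item[(iii)] If $\log k=o(n)$, both priors give mass $1-o(1/k)$ to $[0.4,0.6]^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\varepsilon\to0$ with $\varepsilon\log k\to\infty$. If $\log k=o(n)$, also require $\varepsilon n/\log k\to\infty$. We first find $y_1,y_2\ge0$, with sum $y>0$, such that
\begin{equation}\label{ychoice}
\tfrac12\log k+\sum_dn_d\log\cosh y_d\le(1+\varepsilon)Jy .
\end{equation}
If $J<n_1\wedge n_2$, the constraint in \eqref{J} is an equality. Then $y_d=\artanh(J/n_d)$ attains the supremum defining $I(J/n_d)$, and the left side of \eqref{ychoice} equals $Jy$. Otherwise, say $J=n_1$, and take $y_1=(\log k)/(\varepsilon n_1)$ and $y_2=0$. In both cases $\varepsilon Jy\to\infty$. Set
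\[
a_d=y_d/y,\qquad\Omega=(1+3\varepsilon)J,\qquad\beta=\varepsilon J/y .
\]

Let $f_\theta(x)$, $x=(x_1,x_2)$, be the product binomial probability at $s(\theta)$, and put $F_x(\theta)=e^{-\beta\theta^2}f_\theta(x)$. This function is entire and has Gaussian decay in horizontal strips. For real $\phi$ and $v$,
\begin{equation}\label{modulus}
\Big|\sin^2\frac{\phi+\iota v}2\Big|=\frac{\cosh v-\cos\phi}2,\qquad
\Big|\cos^2\frac{\phi+\iota v}2\Big|=\frac{\cosh v+\cos\phi}2 .
\end{equation}
Let $f^*_\theta$ be the product binomial probability at $s_d^*(\theta)=\{1-\cos\phi_d(\theta)/\cosh y_d\}/2\in[0,1]$. By \eqref{modulus}, for real $\theta$,
\begin{equation}\label{shift}
|f_{\theta\pm\iota y}(x)|=f^*_\theta(x)\prod_d(\cosh y_d)^{n_d}.
\end{equation}
Let $\Pi^*$ be the law of $s^*(\Theta)$, where $\Theta$ has density $(\beta/\pi)^{1/2}e^{-\beta\theta^2}$, and let $Q^*$ be the corresponding mixture. Shift the contour in $\widehat{F_x}(\omega)$ by $\iota y\,\mathrm{sign}(\omega)$. Using $\beta y^2=\varepsilon Jy$, \eqref{ychoice} and \eqref{shift}, we get
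\[
|\widehat{F_x}(\omega)|\le k^{-1/2}e^{(1+2\varepsilon)Jy-|\omega|y}(\pi/\beta)^{1/2}Q^*(x).
\]
Put $V(x)=\int F_x(u/\Omega)G(du)$, and define $V'$ from $G'$ in the same way. In the Fourier inversion formula for $V-V'$, the frequencies $|\omega|\le\Omega$ cancel. Therefore
\[
|V(x)-V'(x)|\le\frac1\pi\int_{|\omega|>\Omega}|\widehat{F_x}(\omega)|\,d\omega\le\lambda k^{-1/2}Q^*(x),\qquad
\lambda:=\frac{2e^{-\varepsilon Jy}}{(\pi\varepsilon Jy)^{1/2}}\to0 .
\]

Define $\Pi$ by normalizing the measure
\[
\int e^{-\beta u^2/\Omega^2}\delta_{s(u/\Omega)}\,G(du)+\lambda\Pi^*,
\]
and define $\Pi'$ likewise. Since $\beta/\Omega^2\le\varepsilon/(Jy)\to0$, dominated convergence gives (ii) and shows that both normalizing constants tend to one. Also
\[
\sum_x\big\{(V+\lambda Q^*)^{1/2}-(V'+\lambda Q^*)^{1/2}\big\}^2\le\sum_x\frac{(V-V')^2}{4\lambda Q^*}\le\frac\lambda{4k}.
\]
Nonzero Euclidean vectors satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. So the squared Hellinger distance between $Q$ and $Q'$ is $o(1/k)$, which gives (i).

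If $\log k=o(n)$, then $y\sim J/n$ and $\beta\sim\varepsilon n$. Both $s_d(\theta)$ and $s_d^*(\theta)$ are within $|\theta|/2$ of $1/2$. The prior mass outside $[0.4,0.6]^2$ is thus $O(e^{-0.04\beta})=o(1/k)$, which gives (iii).
\end{proof}

We now prove the theorem. We may assume $\rho=\rho(H)>\alpha$. Let $G$ be the symmetrization of $H$, and take $G'$ from Proposition \ref{rho.prop}(i), with $G'(\{0\})=\rho$. Draw the pairs $(s_{1,i},s_{2,i})$, $i\in\cL$, independently from $\Pi$, or independently from $\Pi'$. Make all other links null. Given these probabilities, let all links be independent Bernoulli variables. Call the two joint laws $\pr$ and $\pr'$.

The counts $X_i=(X_{1,i},X_{2,i})$ are sufficient, so by Lemma \ref{priors}(i) the two laws of the data differ by $o(1)$ in total variation. The sampled model belongs to $\cC$ with probability $1-o(1)$. For $\cC=\cM$ this follows from Lemma \ref{priors}(iii), because both (C1) and (C2) imply $\log k=o(n)$.

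Let $\ell_i$ be the posterior probability under $\pr'$ that link $i$ is null. It equals one off $\cL$. On $\cL$,
\[
\ell_i\ge\Pi'(\{s(0)\})\,f_0(X_i)/Q'(X_i),\qquad\Pi'(\{s(0)\})\ge\rho-o(1).
\]
For fixed $u$, the Hellinger affinity of $f_{u/\Omega}$ and $f_0$ is eventually $\prod_d\cos^{n_d}\{a_du/(2\Omega)\}$. This tends to one, since $J^2/n\to\infty$. By Lemma \ref{priors}(ii), $\|Q'-f_0\|_{\rm TV}\to0$. Hence, for some positive $\kappa\to0$ and all $i\in\cL$,
\[
\ep'(\rho-\ell_i)_+\le\sum_x\big[\rho Q'(x)-\Pi'(\{s(0)\})f_0(x)\big]_+\le\kappa^2 .
\]
Let $E=\{|\cR|\ge\kappa k\}$. Conditioning on the data and on the randomization of the procedure gives
\begin{equation}\label{post}
\ep'(\FDP\,1_E)=\ep'\Big(\frac{1_E}{|\cR|\vee1}\sum_{i\in\cR}\ell_i\Big)\ge\rho\,\pr'(E)-\kappa .
\end{equation}
For an FDR-valid procedure, the left side is at most $\alpha+o(1)$. So $\pr(E)\le\pr'(E)+o(1)\le\alpha/\rho+o(1)$. For an FDP-valid procedure, the left side is at most $(\alpha+t)\pr'(E)+o(1)$. Taking $t<\rho-\alpha$ gives $\pr'(E)\to0$, and so $\pr(E)\to0$.

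It remains to select one model. In either class, the rescaled effect at $s(u/\Omega)$ tends to $|u|$. By Lemma \ref{priors}(ii) and Chebyshev's inequality, under $\pr$ the empirical law of the $u_i$ tends to $H$ in probability. Likewise, the fraction of listed links with probabilities outside $[0.4,0.6]$ tends to zero in probability. So there are sets of models in $\cC$, of prior probability $1-o(1)$, on which both convergences are uniform. When $\log k=o(n)$, we can also require all listed probabilities to be in $[0.4,0.6]$. Each such set contains a model under which $E$ has probability at most $\pr(E)+o(1)$. These models have profile $H$. Since $H\ne\delta_0$, they satisfy $\liminf|\cH_1|/k>0$. Finally $\TPP\le1_E+\kappa k/|\cH_1|$, which proves both claims. \qed

\subsection{Proof of Theorem \ref{upperB}}

The first lemma serves both classes. Let $\pi_\cL$ be the fraction of true nulls in $\cL$.

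\begin{lemma}\label{cert}
Let $D$ be a possibly random kernel with $D[w]\ge\pi_\cL$ whenever $\int w=1$. Suppose $\|\tilde D-D\|_2\le\epsilon$ with probability at least $1-\Delta$. On that event, $\pi_\cL\le\tilde\rho\le D[w]+2\epsilon\|w\|_2^2$ for every such $w$. The FDR version of Algorithm 1 has $\FDR\le\alpha+\Delta$, and the FDP version has $\pr(\FDP>\alpha)\le\Delta$.
\end{lemma}

\begin{proof}
On the event, $|\tilde D[w]-D[w]|\le\epsilon\|w\|_2^2$ by the Cauchy--Schwarz inequality, which gives both bounds on $\tilde\rho$. The FDP is $\pi_\cL$ if the list is rejected, and zero otherwise. On the event, $\pi_\cL\,\alpha/(\tilde\rho\vee\alpha)\le\alpha$, and $\tilde\rho\le\alpha$ implies $\pi_\cL\le\alpha$.
\end{proof}

The next lemma matches Lemma \ref{priors}. \citet[Lemma 4.4]{VKVK} proved $|g_{m,j}|\le(m+1)e^{j^2/m}$ using a beta integral and Parseval's identity. We use those two tools as well, but we need the exact exponent and no polynomial factor in $m$.

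\begin{lemma}\label{cheb}
Let $X\sim\mathrm{Bin}(m,s)$ with $s=\sin^2(\phi/2)$. For an integer $j$ and a real $b$ with $0\le j<b\le m$,
\[
\ep g_{m,j}(X)=\cos(j\phi),\qquad\ep g_{m,j}^2(X)\le\frac b{b-j}\,e^{2mI(b/m)}.
\]
\end{lemma}

\begin{proof}
For the mean, expand
\[
e^{\iota j\phi}=\{\cos(\phi/2)+\iota\sin(\phi/2)\}^{m+j}\{\cos(\phi/2)-\iota\sin(\phi/2)\}^{m-j}
\]
and take real parts. So the mean is $T_j(1-2s)$, where $T_j$ is the Chebyshev polynomial.

For the second moment, we may assume $0<s<1$ by continuity. Put $\sigma^2=s(1-s)$. Write $g_{m,j}(X)=\sum_{t=0}^m\gamma_te_t$, where $e_t$ is the $t$th elementary symmetric polynomial in the $m$ standardized Bernoulli trials. The $e_t$ are orthogonal, with $\ep e_t^2=\binom mt$. Taking the expectation at success probability $s+\sigma z$ gives the polynomial identity
\[
P(z):=T_j(1-2s-2\sigma z)=\sum_t\gamma_t\binom mtz^t .
\]
Let $Z$ be a rotation-invariant complex random variable with $\pr(|Z|^2>x)=(1+x)^{-m-1}$. A beta integral gives $\ep|Z|^{2t}=\binom mt^{-1}$ for $t\le m$. Hence
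\[
\ep g_{m,j}^2(X)=\sum_t\gamma_t^2\binom mt=\ep|P(Z)|^2 .
\]
For complex $z$, write $s+\sigma z=\sin^2\{(\psi+\iota v)/2\}$ with $\psi,v$ real. Then $|P(z)|=|\cos\{j(\psi+\iota v)\}|\le e^{j|v|}$. By \eqref{modulus} and the Cauchy--Schwarz inequality,
\[
\cosh^2v=(|s+\sigma z|+|1-s-\sigma z|)^2\le\frac{|s+\sigma z|^2}s+\frac{|1-s-\sigma z|^2}{1-s}=1+|z|^2 .
\]
Thus $|P(Z)|\le e^{jY}$, where $\sinh Y=|Z|$. By the definition of $I$,
\[
\pr(Y>y)=(\cosh y)^{-2m-2}\le e^{2mI(b/m)-2by}.
\]
Integrating this bound gives $\ep e^{2jY}\le1+\{j/(b-j)\}e^{2mI(b/m)}$, which implies the claim.
\end{proof}

\begin{lemma}\label{schur}
For a model in $\cB$, let $f_i$ be any real function of the observations on link $i$. Then $\Var(\sum_{i\in\cL}f_i)\le\Lambda\sum_{i\in\cL}\Var f_i$.
\end{lemma}

\begin{proof}
Since the links are binary, $f_i=\sum_A\gamma_{A,i}\prod_{(d,l)\in A}\xi_{d,l,i}$, where $A$ ranges over sets of subjects. Terms that involve a constant link have coefficient zero. The subjects are independent, so
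\[
\Var\Big(\sum_if_i\Big)=\sum_{A\ne\emptyset}\sum_{i,j}\gamma_{A,i}\gamma_{A,j}\prod_{(d,l)\in A}r_{d,i,j}.
\]
Each matrix on the right is an entrywise product $R_d\circ R$, with $R$ a correlation matrix. By the Schur product theorem, $(\Lambda\,\mathrm{Id}-R_d)\circ R$ is positive semidefinite, so $\lambda_{\max}(R_d\circ R)\le\Lambda$. Finally, $\sum_{A\ne\emptyset}\gamma_{A,i}^2=\Var f_i$.
\end{proof}

We now prove the theorem. Apply Lemma \ref{cheb} with $j\le(1-2\epsilon)J$ and $b=(1-\epsilon)J$. Then $b/(b-j)\le1/\epsilon$. By \eqref{J} and the convexity of $I$, we have $\sum_d2n_dI(b/n_d)\le(1-\epsilon)\log k$. The two groups are independent, so Lemma \ref{schur} gives
\[
\Var\,\tilde b_j\le4\Lambda\epsilon^{-2}k^{-\epsilon},\qquad0\le j<N .
\]
Let $D=\ep\tilde D$. Markov's inequality gives $\pr(\|\tilde D-D\|_2>\epsilon)\le4\Lambda\epsilon^{-4}k^{-\epsilon}=\Delta_k$. Put $W(\theta)=\int_0^1w(t)e^{\iota\lfloor Nt\rfloor\theta}dt$. The identity $2\cos x\cos x'=\cos(x-x')+\cos(x+x')$ yields
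\begin{equation}\label{Dw}
D[w]=\frac1k\sum_{i\in\cL}\big\{|W(h_i)|^2+|W(\phi_{1,i}+\phi_{2,i})|^2\big\}.
\end{equation}
If $\int w=1$, then $W(0)=1$ and so $D[w]\ge\pi_\cL$. Lemma \ref{cert} gives the error bounds.

For the last claim, fix $w$ as in \eqref{rho}. Summation and integration by parts give
\[
|W(\theta)|\le\frac{C_w}{N|\sin(\theta/2)|},\qquad|\widehat w(u)|\le\frac{C_w}{|u|}.
\]
Also $|W(\theta)-\widehat w(N\theta)|\le|\theta|\,\|w\|_1$. Splitting at $|\theta|=N^{-1/2}$ shows that $W(\theta)-\widehat w(N\theta)\to0$ uniformly on $[-\pi,\pi]$. Now $N/J\to1$, and $|\widehat w|^2$ is even and is continuous on $[0,\infty]$. So the average of the first terms in \eqref{Dw} tends to $\int|\widehat w|^2dH$. By Definition \ref{profile}, $\sin\{(\phi_{1,i}+\phi_{2,i})/2\}$ is bounded away from zero for all but $o(k)$ links. Since $|W|\le\|w\|_1$, the average of the second terms tends to zero. Lemma \ref{cert} gives $\tilde\rho\le\int|\widehat w|^2dH+o_{\pr}(1)$, and $w$ was arbitrary. \qed

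\subsection{Proof of Theorem \ref{upperM}}

First fix $\epsilon\in(0,1)$. All bounds below are uniform over $\cM$. Let bars denote averages over the pilot sample. We claim that, for every constant $C$,
\begin{equation}\label{pilot}
\max_{i\in\cL}|\tilde v_i/v_i-1|=o_{\pr}(1),\qquad
\frac1k\sum_{i\in\cL}\exp\big\{C(\bar\xi_{1,i}^{\,2}+\bar\xi_{2,i}^{\,2})\log k\big\}=1+o_{\pr}(1).
\end{equation}
Under (C1), Bernstein's inequality shows that $|\bar\xi_{d,i}|+|\overline{\xi^2}_{d,i}-1|$ exceeds a fixed $t>0$ with probability exponentially small in $n$. A union bound gives the first statement. Moreover, $\bar\xi_{d,i}$ is sub-Gaussian with variance proxy $O(1/n)$. So each summand in the second statement is at least one and has mean $1+o(1)$, and Markov's inequality applies.

Under (C2), put $a=4\gamma_0+2+\epsilon_0$. The Marcinkiewicz--Zygmund inequality gives
\[
\pr(|\bar\xi_{d,i}|>1/\log n)=O\{(\log n)^an^{-a/2}\}.
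\]
The variables $\xi^2-1$ have bounded moments of order $a/2>1$. Hence, for fixed $t>0$,
\[
\pr(|\overline{\xi^2}_{d,i}-1|>t)=O(n^{1-a/2}),
\]
by the von Bahr--Esseen inequality if $a\le4$ and the Fuk--Nagaev inequality otherwise. Both probabilities are $o(1/k)$. Since $\log k=O(\log n)$, \eqref{pilot} follows.

Now condition on the pilot sample. Put
\[
\tilde\mu_i=\frac{s_{1,i}-s_{2,i}}{\tilde v_i^{1/2}},\qquad z_{d,i}=\ep Z_{d,l,i},\qquad B_i=\exp\Big(\sum_d\frac{\tau^2z_{d,i}^2}{2m_d}\Big).
\]
We have $z_{d,i}^2/m_d\le(1-\epsilon)^{-1}(v_i/\tilde v_i)\bar\xi_{d,i}^{\,2}$. So \eqref{pilot} gives $k^{-1}\sum_iB_i^2=1+o_{\pr}(1)$. For $|\omega|\le\tau$, independence of the subjects gives
\[
\ep Y_i(\omega)=e^{\iota\omega\tilde\mu_i}\prod_d\Big\{\Big(1+\frac{\iota\omega z_{d,i}}{m_d}\Big)e^{-\iota\omega z_{d,i}/m_d}\Big\}^{m_d}.
\]
Since $|(1+\iota x)e^{-\iota x}-1|\le x^2/2$ for real $x$, we obtain
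\begin{equation}\label{bias}
|\ep Y_i(\omega)-e^{\iota\omega\tilde\mu_i}|\le B_i-1,\qquad|\ep Y_i(\omega)|\le B_i .
\end{equation}

In $\ep\{Y_i(\omega)\overline{Y_j(\omega)}\}$, each subject of group $d$ contributes the factor
\[
\Big(1+\frac{\iota\omega z_{d,i}}{m_d}\Big)\Big(1-\frac{\iota\omega z_{d,j}}{m_d}\Big)+\frac{\omega^2\Cov(Z_{d,l,i},Z_{d,l,j})}{m_d^2}.
\]
Its first term is the corresponding factor of $\ep Y_i\,\overline{\ep Y_j}$, and has modulus at least one. By the Cauchy--Schwarz inequality and \eqref{pilot}, with probability $1-o(1)$, all $i,j\in\cL$ satisfy
\[
\tau^2\sum_d\frac{|\Cov(Z_{d,l,i},Z_{d,l,j})|}{m_d}\le\frac{\tau^2r_{i,j}}{1-\epsilon}\Big(\frac{v_iv_j}{\tilde v_i\tilde v_j}\Big)^{1/2}\le(1-\epsilon/2)\,r_{i,j}\log k .
\]
On this event, $|\Cov\{Y_i(\omega),Y_j(\omega)\}|\le B_iB_j\{k^{(1-\epsilon/2)r_{i,j}}-1\}$. Using $2B_iB_j\le B_i^2+B_j^2$, we get
\begin{equation}\label{var}
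\Var\Big\{\frac1k\sum_iY_i(\omega)\Big\}\le\Big(\frac1k\sum_iB_i^2\Big)\max_i\frac1k\sum_j\big\{k^{(1-\epsilon/2)r_{i,j}}-1\big\}.
\end{equation}
Under (A), $\sum_jr_{i,j}^2\le\sum_d(R_d^2)_{i,i}\le2\Lambda$. Splitting the sum at $r_{i,j}=1/\log k$ bounds the maximum in \eqref{var} by
\[
2\Lambda(\log k)^2k^{-\epsilon/2}+2(2\Lambda/k)^{1/2}\log k .
\]
Under (B), the maximum is at most $k^{-\epsilon/2}+k^{-\epsilon r/2}+e^{1/\log k}-1$. Both bounds tend to zero.

Define $D(t,t')=k^{-1}\sum_i\cos\{\tau(t-t')\tilde\mu_i\}$, so that
\[
D[w]=\frac1k\sum_{i\in\cL}|\widehat w(\tau\tilde\mu_i)|^2\ge\pi_\cL\quad\text{whenever }\int w=1 .
\]
Integrating \eqref{bias} and \eqref{var} over $(t,t')$ shows that the conditional mean of $\|\tilde D-D\|_2^2$ is $o_{\pr}(1)$. Thus, for each fixed $\epsilon$,
\[
\sup_{\cM}\pr\Big(\max_i|\tilde v_i/v_i-1|>\epsilon\ \text{ or }\ \|\tilde D-D\|_2>\epsilon\Big)\to0 .
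\]
By a diagonal argument, this remains true when $\epsilon\to0$ sufficiently slowly. Lemma \ref{cert} then gives validity. Moreover, $\tau|\tilde\mu_i|=\{1+o_{\pr}(1)\}u_i$ uniformly in $i$. So along a sequence with profile $H$, $D[w]\to\int|\widehat w|^2dH$ in probability for each $w$ in \eqref{rho}. Lemma \ref{cert} gives the last claim. \qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{minimax}]
On the sequences considered, the power of Algorithm 1 is eventually the probability that it rejects $\cL$. Along a sequence with profile $H$, Theorems \ref{upperB} and \ref{upperM} show that the FDR version has $\liminf\Psi\ge\alpha/\{\rho(H)\vee\alpha\}$. They also show that the FDP version has $\Psi\to1$ if $\rho(H)<\alpha$. With Theorem \ref{lower}, this proves case (a).

In case (b), every subsequence has a further subsequence with a profile $H$ on the compact space $[0,\infty]$. Since $[0,c)$ is open in that space, $H([0,c))\le\pi_0$. Proposition \ref{rho.prop}(ii) gives $\rho(H)\le\rho_{c,\pi_0}$, so the stated power is attained. Conversely, for $c'>c$, every sequence with profile $\pi_0\delta_0+(1-\pi_0)H_{c'}$ belongs to the family. Apply Theorem \ref{lower} and let $c'\downarrow c$.
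\end{proof}

\begin{proof}[Proof of Corollary \ref{toy}]
Since $\log k=o(n)$, the models in the proof of Theorem \ref{lower} can be taken in the restricted family. This bounds the minimax power from above.

For attainment, set aside $m_0=\lceil(n\log q)^{1/2}\rceil=o(n)$ subjects from each group. Let $\tilde\cL$ consist of the links whose two sample means over these subjects have a sum in $(0.4,1.6)$. Reject nothing if $|\tilde\cL|<55\vee\log q$. Otherwise apply Algorithm 1, with kernel \eqref{DB} and list $\tilde\cL$, to the remaining subjects. Theorem \ref{upperB}, applied conditionally on $\tilde\cL$, gives validity. On the restricted family, Hoeffding's inequality gives $\pr(\tilde\cL\ne\cL)\le2qe^{-0.04m_0}\to0$. Removing $m_0$ subjects changes $J$ by a factor $1+o(1)$, so the profiles are unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weights}]
Each rejected link has $P_i\le\alpha w_i|\cR|/q$, so $\sum_{i\in\cR}P_i\le\alpha|\cR|$. Since $J^2/n\to\infty$, all but $o(k)$ listed links have $\mu_i=o(1)$ uniformly, with probabilities in $[u_0,1-u_0]$. Also $|\cH_1|\asymp k$. By the central limit theorem and independence, the empirical law of $\{P_i:i\in\cH_1\}$ tends in probability to the uniform law. Hence
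\[
|\cH_1|\{\TPP^2/2-o_{\pr}(1)\}\le\sum_{i\in\cR\cap\cH_1}P_i\le\alpha|\cR| .
\]
Multiply by $1-\FDP$ and use $(1-\FDP)|\cR|=|\cH_1|\,\TPP$. The claim follows on dividing by $|\cH_1|\,\TPP$ when $\TPP\ge2\alpha$, and it is trivial otherwise.
\end{proof}

\begin{thebibliography}{}

\bibitem[Abraham et~al.(2024)]{ACR}
Abraham, K., Castillo, I., and Roquain, E. (2024).
Sharp multiple testing boundary for sparse sequences.
{\em The Annals of Statistics}, 52. arXiv:2109.13601.

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Hochberg, Y. (1995).
Controlling the false discovery rate: A practical and powerful approach to multiple testing.
{\em Journal of the Royal Statistical Society, Series B}, 57:289--300.

\bibitem[Cai and Jin(2010)]{CaiJin}
Cai, T.~T. and Jin, J. (2010).
Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing.
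{\em The Annals of Statistics}, 38:100--145.

\bibitem[Cai et~al.(2019)]{CaiSunWang}
Cai, T.~T., Sun, W., and Wang, W. (2019).
Covariate-assisted ranking and screening for large-scale two-sample inference.
{\em Journal of the Royal Statistical Society, Series B}, 81:187--234.

\bibitem[Capon(1969)]{Capon}
Capon, J. (1969).
High-resolution frequency-wavenumber spectrum analysis.
{\em Proceedings of the IEEE}, 57:1408--1418.

\bibitem[Carpentier and Verzelen(2019)]{CV}
Carpentier, A. and Verzelen, N. (2019).
Adaptive estimation of the sparsity in the Gaussian vector model.
{\em The Annals of Statistics}, 47:93--126.

\bibitem[Dolph(1946)]{Dolph}
Dolph, C.~L. (1946).
A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level.
{\em Proceedings of the IRE}, 34:335--348.

\bibitem[Grenander(1950)]{Grenander}
Grenander, U. (1950).
Stochastic processes and statistical inference.
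{\em Arkiv f\"or Matematik}, 1:195--277.

\bibitem[Jin(2008)]{Jin}
Jin, J. (2008).
Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators.
{\em Journal of the Royal Statistical Society, Series B}, 70:461--493.

\bibitem[Krein(1940)]{Krein}
Krein, M.~G. (1940).
Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues.
{\em Comptes Rendus (Doklady) de l'Acad\'emie des Sciences de l'URSS}, 26:17--22.

\bibitem[Liu(2014)]{Liu}
Liu, W. (2014).
Incorporation of sparsity information in large-scale multiple two-sample $t$ tests.
arXiv:1410.4282.

\bibitem[McLeish(1974)]{McLeish}
McLeish, D.~L. (1974).
Dependent central limit theorems and invariance principles.
{\em The Annals of Probability}, 2:620--628.

\bibitem[Nie and Wu(2023)]{NieWu}
Nie, Y. and Wu, Y. (2023).
Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle.
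arXiv:2302.06809.

\bibitem[Roquain and Verzelen(2022)]{RV}
Roquain, E. and Verzelen, N. (2022).
False discovery rate control with unknown null distribution: Is it possible to mimic the oracle?
{\em The Annals of Statistics}, 50. arXiv:1912.03109.

\bibitem[Tian et~al.(2017)]{TKV}
Tian, K., Kong, W., and Valiant, G. (2017).
Learning populations of parameters.
arXiv:1709.02707.

\bibitem[Vinayak et~al.(2019a)]{VKVK}
Vinayak, R.~K., Kong, W., Valiant, G., and Kakade, S.~M. (2019a).
Maximum likelihood estimation for learning populations of parameters.
arXiv:1902.04553.

\bibitem[Vinayak et~al.(2019b)]{VKK}
Vinayak, R.~K., Kong, W., and Kakade, S.~M. (2019b).
Optimal estimation of change in a population of parameters.
arXiv:1911.12568.

\bibitem[Xia et~al.(2020)]{GAP}
Xia, Y., Cai, T.~T., and Sun, W. (2020).
GAP: A general framework for information pooling in two-sample sparse inference.
{\em Journal of the American Statistical Association}, 115:1236--1250.

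\bibitem[Xia and Li(2019)]{XiaLi}
Xia, Y. and Li, L. (2019).
Hypothesis testing for network data with power enhancement.
arXiv:1908.03836.

\end{thebibliography}

\end{document}
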